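# The Value of a Control Channel in Opportunistic Spectrum Access with Sensing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In opportunistic spectrum access (OSA), a secondary receiver has to be on the right channel without having seen the transmitter's sensing outcomes. Existing schemes either dedicate a control channel to this task or make the two radios hop in lockstep. This work determines what the first option gains and what the second loses. We consider one secondary pair in which only the transmitter senses, and $n$ independent two-state Markov channels with arbitrary known parameters. The objective is long-run throughput under a per-slot interference cap and long-run interference budgets. First, the worst-case gain of an ideal control channel is shown to equal an explicit functional of the sensor's operating characteristic, up to factors that depend only on its equal-error probability. The gain is bounded in $n$ for a fixed hard-decision sensor or energy detector. It is of order $\exp((2-\sqrt2)\Delta\sqrt{\ln n})$ for a Gaussian shift detector of deflection $\Delta$. Then, for every fixed informative sensor whose idle-to-busy likelihood ratio is bounded, lockstep hopping is shown to lose a factor $\Theta(n)$ in the worst case. For the same sensors, a pair that deliberately separates loses only a constant factor and needs no control messages.

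**Index Terms:** Control channel, decentralized control, opportunistic spectrum access (OSA), restless bandit, sensing errors.

## I. INTRODUCTION

This paper concerns a coordination problem in opportunistic spectrum access (OSA). A secondary transmitter learns about the channels through noisy sensing, but a packet is delivered only if the receiver is tuned to the same channel. The receiver does not see the sensing outcomes. Telling it where to go requires an idle channel on which the two have already met.

Ai and Abouzeid [1], following [2] and [3], avoid this difficulty by basing channel selection on acknowledgements (ACKs), which both radios observe. The pair then hops in lockstep, and OSA becomes a bandit problem with a single decision maker. The alternative is a dedicated control channel [4], which consumes the licensed spectrum that secondary users lack. Two questions therefore precede the design of any index rule: (a) how much throughput can a control channel add, and (b) is lockstep hopping the right way to do without one?

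In this paper, both questions are answered up to constant factors in the worst case over channel statistics and interference budgets. The channels are restless, so no information state is frozen. They may be heterogeneous and of either correlation sign.

The relation to earlier efforts is as follows. The separation principle between sensing and access [1], [3] and the myopic and index policies for imperfect sensing [5], [6] all optimize within the ACK-based lockstep class. The $(2+\varepsilon)$-approximation of Guha, Munagala and Shi [7] for two-state channels assumes perfect sensing, for which the coordination problem does not arise. The closest work is that of Unnikrishnan and Veeravalli [4]. They track the channels from raw observations with the help of a control channel, and report a gain over the ACK-based scheme in simulations. We know of no earlier bound on this gain beyond the elementary factor $n$, obtained by parking both radios on one channel. Long-run collision budgets appear in, e.g., [8]. Work on blind rendezvous [9] bounds the time to a first meeting, rather than throughput under sensing errors.

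Several of our tools have known origins. A receiver that follows a known random sequence, on which the transmitter intercepts it, is the principle of McMAC [10] and has been used for cognitive radios [11]. Splitting a policy into single-channel policies and then resolving contention follows [12] and [7]. Our channel tracker is a CUSUM counter [13], and its abandonment rule is that of quickest search [14].

Our contribution is three-fold.

1. We convert any policy that uses a control channel into one that uses none. The loss is $O(\Gamma_n)$, where $\Gamma_n$ is the explicit quantity (4) and the constant depends only on the sensor's equal-error probability.
2. We prove a matching lower bound for every informative sensor and every $n$. It holds even if delivered packets carry unlimited control information.
3. For sensors with bounded likelihood ratio, we show that under long-run budgets lockstep hopping can forfeit the whole benefit of having $n$ channels.

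Section II gives the system model, and Section III states the results. Section IV constructs the policy, and Section V proves the lower bound. Section VI treats lockstep hopping, and Section VII concludes.

## II. SYSTEM MODEL

There are $n$ independent channels. Channel $i$ has bandwidth $w_i>0$. Its state $S^i_t\in\{0\ (\text{idle}),\,1\ (\text{busy})\}$, $t\ge1$, is a stationary Markov chain with known transition probabilities $\alpha_i=p^i_{10}$ and $\beta_i=p^i_{01}$ in $(0,1)$. Let $\gamma_i=\alpha_i+\beta_i$, and let $\pi_i=\alpha_i/\gamma_i$ be the idle probability. We drop the index $i$ when the channel is fixed.

A channel is *positive* if $\gamma\le1$ and *negative* otherwise, according to the sign of its autocorrelation. A positive channel can be generated as follows. In slot 1, and independently with probability $\gamma$ in each later slot, it is *refreshed*: its state is drawn anew from the stationary law. Otherwise it keeps its state. An *epoch* runs from a refresh to the slot before the next one. The mean number of slots that follow a given slot in its epoch is

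$$m=(1-\gamma)/\gamma .$$

Given the past, a positive channel is busy with probability at least $\beta$. Hence, for any $x_t\ge0$ determined before slot $t$,

$$\beta\,E[x_t]\le E[x_t\mathbf 1\{S_t=1\}].\tag{1}$$

In slot $t$ the transmitter selects a channel $a_t$ and a *test*, which is a set $A_t$ of readings. It obtains a reading with law $F_0$ if the channel is idle and $F_1$ if it is busy, and it transmits if the reading lies in $A_t$. Readings are independent given the states. Each includes an independent uniform variable, so randomized tests are covered.

The receiver selects a channel $b_t$ and does not sense. A transmission on a busy channel is a *collision*. A transmission on an idle channel with $a_t=b_t$ is a *success* and is acknowledged without error.

Primary users are protected in two ways. As in [1], every test obeys a per-slot cap $F_1(A_t)\le\xi_0$, where $\xi_0\in(0,1]$. In addition, channel $i$ has a budget $\kappa_i\in(0,\infty]$:

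$$\limsup_{T\to\infty}\frac1T E[\text{collisions on channel } i\text{ in slots }1,\dots,T]\le\kappa_i.\tag{2}$$

Either constraint can be switched off, by taking $\xi_0=1$ or $\kappa_i=\infty$. Throughout, a *frequency* is an expected count divided by the number of slots. The throughput is the lower limit of $\sum_i w_ir_i$, where $r_i$ is the success frequency on channel $i$.

The sensor enters through two quantities. The first is its capped operating characteristic

$$\Lambda(\xi)=\max\{F_0(A):F_1(A)\le\min(\xi,\xi_0)\},\qquad \xi\ge0.\tag{3}$$

This Neyman–Pearson function is continuous, concave and nondecreasing, and $\Lambda(\xi)\ge\min(\xi,\xi_0)$. To *access at level $\xi$* is to use a test attaining (3). For the sensor of [1], $\Lambda(\xi_0)$ is the number $\lambda^*$ of [1, Corollary 1].

The second is the *accuracy* $d$. It is the largest number such that some rule classifies a reading correctly with probability $(1+d)/2$ in each state. Thus $(1-d)/2$ is the equal-error probability. We assume that the sensor is informative, i.e., $F_0\ne F_1$, which is equivalent to $d>0$.

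## III. OSA WITH AND WITHOUT A CONTROL CHANNEL

### A. Formulation

The two radios share a random seed, which supplies all coin tosses. We compare four classes of policies.

- **Controlled.** The transmitter uses its whole history, and an ideal control channel ensures $b_t=a_t$.
- **Control-free.** The transmitter uses its whole history, but $b_t$ depends only on the seed and on the times and contents of earlier successful packets. A packet may carry the transmitter's whole history at no cost.
- **Lockstep.** These are the control-free policies with $a_t=b_t$ for all $t$.
- **ACK-based.** These are the lockstep policies in which $a_t$ and $A_t$ depend only on the seed and the times of earlier successes. The policies of [1] and [3] are of this type.

An *instance* specifies $(\alpha_i,\beta_i,w_i,\kappa_i)$ for each channel. The suprema of the throughput over the feasible policies of the four classes satisfy

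$$V_{\rm ack}\le V_{\rm lock}\le V_{\rm free}\le V_{\rm ctrl}.$$

The last inequality holds because a controlled transmitter can simulate any receiver and ignore the extra ACKs. For a given sensor and cap, let $G_n$ be the supremum of $V_{\rm ctrl}/V_{\rm free}$ over all instances with $n$ channels.

### B. Results

Define

$$\psi(\zeta)=\max\{\Lambda(\zeta),1/n\},\qquad \Gamma_n=\sup_{\zeta>0}\frac{\Lambda(\zeta\,\psi(\zeta))}{\Lambda(\zeta)\,\psi(\zeta)}.\tag{4}$$

By concavity and monotonicity, the ratio in (4) lies between $1$ and $1/\psi(\zeta)$. Hence $1\le\Gamma_n\le n$.

**Theorem 1:** For every informative sensor, every cap $\xi_0$ and every $n\ge1$,

$$\frac{d^4}{2240}\,\Gamma_n\ \le\ G_n\ \le\ \frac{576}{d^5}\,\Gamma_n .\tag{5}$$

The upper bound is achieved by policies whose packets carry no control information.

*Proof:* See Sections IV and V. □

Formula (4) can be read as follows. Without a control channel, a pair that accesses at level $\zeta$ is together during roughly a fraction $\psi(\zeta)$ of the opportunities that the transmitter has found. It delivers $\Lambda(\zeta)\psi(\zeta)$ and causes interference proportional to $\zeta\psi(\zeta)$. A controlled pair spreads the same interference over all those opportunities and delivers $\Lambda(\zeta\psi(\zeta))$.

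**Corollary 1:** Fix an informative sensor and a cap $\xi_0$.

1. $G_n$ is bounded in $n$ if and only if $\sup_{\zeta>0}\Lambda(\zeta\Lambda(\zeta))/\Lambda(\zeta)^2<\infty$.
2. Consider a hard-decision sensor with false alarm probability $\epsilon$ and miss probability $\delta$, where $\epsilon+\delta<1$. If $\delta\le\xi_0$, then $\Gamma_n\le1/(1-\epsilon)$. If $\delta>\xi_0$, then $\Gamma_n=\min\{n,\delta/((1-\epsilon)\xi_0)\}$.
3. If $F_0\le KF_1$ for a constant $K$, then $\Gamma_n\le\max\{K,1/\xi_0\}$. This covers energy detection of a Gaussian signal in Gaussian noise from finitely many samples.
4. If $F_0=N(0,1)$ and $F_1=N(\Delta,1)$ with $\Delta>0$, then $G_n=\Theta\big(\exp((2-\sqrt2)\Delta\sqrt{\ln n})\big)$.

*Proof:* See Appendix A. □

Both negative results of this paper use one family. The instance $\mathcal I(k,\pi,\xi)$ has $k\ge2$ identical channels with

$$\gamma_i=1/k,\qquad \pi_i=\pi\le 1/(2k),\qquad w_i=1,\qquad \kappa_i=\pi\xi/k .$$

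**Theorem 2:** Every instance with $n$ channels satisfies $V_{\rm lock}\ge V_{\rm ctrl}/n$. Conversely, fix a cap $\xi_0$ and an informative sensor with $F_0\le KF_1$. There are positive constants $c_1,c_2,n_0$ such that, for $n\ge n_0$ and $e^{-d^2n/8}\le\pi\le1/(2n)$, the instance $\mathcal I(n,\pi,1)$ has

$$V_{\rm free}\ge c_1n\pi,\qquad V_{\rm lock}\le\frac{c_2\,n\pi}{\ln(1/\pi)},\qquad V_{\rm ack}\le2Kn\pi^2.\tag{6}$$

In particular, the worst case of $V_{\rm free}/V_{\rm lock}$ over instances with $n$ channels is $\Theta(n)$.

*Proof:* See Section VI. □

The loss is not confined to instances with very small throughput. For $\pi=1/(2n)$, a control-free pair delivers packets in a constant fraction of all slots. On the same instance every lockstep policy has throughput $O(1/\log n)$, and every ACK-based policy has throughput $O(1/n)$.

Theorem 2 uses the budgets (2). It does not contradict the separation principle of [1] and [3], which concerns ACK-based policies under the per-slot cap alone.

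## IV. A CONTROL-FREE POLICY

In this section we prove the upper bound in (5). We cut a controlled policy into single-channel pieces, remove their dependence on ACKs, and adapt them to a receiver that hops at random.

### A. Jobs and Their Scheduling

A *job* is a rule that keeps the transmitter on one channel for $\ell\ge1$ consecutive slots, together with a prescribed behavior of the receiver. Its course depends only on that channel's states $X_1,X_2,\dots$, on its readings, and on coins tossed from its first slot onward. Whether it uses a further slot is decided before that slot. For stationary $X_1$, let $L=E[\ell]<\infty$, and let $R$ and $C$ be its expected numbers of successes and collisions.

**Lemma 1:** Let each channel $i$ in a set $\mathcal G$ have a job with parameters $(L_i,R_i,C_i)$. Independently in each slot, offer at most one job, that of channel $i$ with probability $u_i$. Start it if no job is running, and discard it otherwise. In the long run, channel $i$ has collision frequency at most $u_iC_i$ and success frequency at least $(1-B_i)u_iR_i$, where

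$$B_i=\begin{cases}u_im_i+\sum_{j\in\mathcal G}u_jL_j,& i\text{ positive},\\[2pt] 2\sum_{j\in\mathcal G}u_jL_j,& i\text{ negative}.\end{cases}$$

*Proof:* Imagine that every offered job is run on its own. Each starts from the stationary law, and the real jobs are a subset of these. This gives the collision bound.

A job offered at $t$ is discarded only if an imagined job offered earlier still covers $t$. We bound the probability of this given $S^i_t=s$. Jobs on a channel $j\ne i$ are independent of $S^i_t$ and contribute at most $u_jL_j$. Jobs on channel $i$ contribute at most

$$\frac{u_i}{\pi(s)}\sum_{k\ge1}P(\ell>k,\ X_{k+1}=s),$$

where $\pi(s)$ is the stationary probability of $s$.

For a positive channel, split according to the last refresh:

$$P(\ell>k,X_{k+1}=s)\le\pi(s)(1-\gamma)^k+\sum_{l=2}^{k+1}P(\ell\ge l)\,\gamma\,\pi(s)(1-\gamma)^{k+1-l}.$$

The sum over $k$ is at most $\pi(s)(m+L_i)$. For a negative channel, every transition probability into state $0$ is at most $\alpha\le2\pi(0)$, and into state $1$ at most $\beta\le2\pi(1)$. The sum is then at most $2\pi(s)L_i$.

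The job is therefore started with probability at least $1-B_i$, given either initial state. Given that state, its outcome is independent of the past. Since $L_i<\infty$, jobs started by time $T$ have $o(T)$ expected successes after $T$. The success bound follows. □

### B. Tracking a Channel Without ACKs

The *tracker* runs on a positive channel after a slot numbered $0$. Before each slot $j\ge1$ it ends with probability $\gamma$. It classifies each reading with accuracy $d$ and updates a walk $W$, with $W_0=0$, by $+1$ for "idle" and $-1$ for "busy."

Slot $j$ is *armed* if $W_{j-1}=\max_{k\le j-1}W_k$. The tracker *at level $\xi$* accesses at level $\xi$ in armed slots and at level $0$ in the others. The *cautious* tracker also ends as soon as $W=-1$. We write

$$m'=\sum_{j\ge1}(1-\gamma)^{2j},\qquad\text{so that}\qquad 1+m'\ge\frac1{2\gamma}=\frac{1+m}2.\tag{7}$$

**Lemma 2:**

(a) If $X_0=0$, then slot $j$ takes place, is idle and is armed with probability at least $d(1-\gamma)^{2j}$. For the cautious tracker the bound is $d^2(1-\gamma)^{2j}$.

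(b) The following hold in expectation given any past. At most $m$ further slots take place. The remainder of a run of busy slots contains at most $1/d$ armed slots. An idle slot is followed by at most $\beta m/d$ armed busy slots in total.

(c) If $X_0=1$, the cautious tracker reaches an idle slot with probability at most $\alpha/d$, and its mean length is at most $2/d$.

*Proof:* (a) With probability $(1-\gamma)^{2j}$ there is neither an ending toss nor a refresh through slot $j$. The steps of $W$ are then independent and equal $+1$ with probability $(1+d)/2$. Such a walk stays nonnegative forever with probability $2d/(1+d)\ge d$. Reversing the first $j-1$ steps shows that slot $j$ is armed with at least this probability. Staying nonnegative and being armed are increasing events in the steps. Increasing events in independent variables are positively correlated [15], which gives $d^2$.

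(b) The first claim follows from the ending tosses. During a busy run, the distance of $W$ from its running maximum leaves $0$ for good with probability $\frac{1+d}2\cdot\frac{2d}{1+d}=d$ at each visit. This gives the second claim. Each further slot begins a new busy run with probability at most $\beta$, which gives the third.

(c) While the channel stays busy, $W$ has drift $-d$. So the tracker has on average at most $1/d$ slots all of whose predecessors are busy. Each is idle with probability $\alpha$. By (b), the mean length is at most $(1+\alpha m)/d\le2/d$. □

### C. Extracting Jobs from a Controlled Policy

A *feedback-free* job consists of a length $\tau$ and levels $\xi_1,\dots,\xi_\tau$, all determined by its own coins and earlier readings and never by ACKs. Its nominal parameters are

$$L=E[\tau],\qquad R=E\sum_{j\le\tau}\mathbf 1\{X_j=0\}\Lambda(\xi_j),\qquad C=E\sum_{j\le\tau}\mathbf 1\{X_j=1\}\xi_j .$$

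**Lemma 3:** Run any controlled policy for $T$ slots. Let $\rho>0$, $r$ and $c$ be its frequencies of sensing, success and collision on a given channel.

(a) If the channel is positive, there are a feedback-free job and a number $0<\nu\le\min\{\rho,\gamma+1/T\}$ with

$$\nu L\le3\rho/d,\qquad \nu R\ge d^2r/2,\qquad \nu C\le4c/d.$$

(b) If the channel is negative, there are a job, for a receiver that stays on the channel, and a number $\nu>0$ with $\nu L\le2\rho$, $\nu R=r$ and $\nu C=c$.

*Proof:* See Appendix B. □

### D. Meeting the Receiver

Let $\mathcal G$ be a set of positive channels with $\sum_{i\in\mathcal G}\gamma_i\le1$. The receiver uses the shared seed as follows.

**Receiver rule.** In each slot outside a session, pay a *long visit* to channel $i\in\mathcal G$ with probability $\gamma_i/2$, or a *short visit* to channel $i\in\mathcal G$ with probability $1/(2n)$. Any remaining probability is unused. A packet received during a long visit to $i$ opens a *session*. During a session, stay on $i$, and end the session before each further slot with probability $\gamma_i$.

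From the seed and the ACKs, the transmitter always knows where the receiver is.

**Lemma 4:** A feedback-free job on a channel of $\mathcal G$ with parameters $(L,R,C)$ can be converted into a job for this receiver with

$$L'\le3L/2,\qquad R'\ge dR/(6\Gamma_n),\qquad C'\le C/d.$$

*Proof:* The transmitter computes $\tau$ and the levels $\xi_j$ from its readings as before, but does not access at these levels. The map $\zeta\mapsto\zeta\psi(\zeta)$ is an increasing bijection of $[0,\infty)$. Define $\zeta_j$ by

$$\zeta_j\psi(\zeta_j)=\xi_j,$$

and put $\lambda_j=\Lambda(\zeta_j)$ and $\psi_j=\psi(\zeta_j)$. By (4), and by continuity if $\xi_j=0$,

$$\lambda_j\psi_j\ge\Lambda(\xi_j)/\Gamma_n.\tag{8}$$

In a slot $j\le\tau$ outside a session, the transmitter makes an *attempt*, i.e., accesses at level $\zeta_j$, in two cases only.

*Case 1:* $\lambda_j<1/n$. It attempts if the receiver pays this channel a short visit.

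*Case 2:* $\lambda_j\ge1/n$. It attempts with probability $\min\{1,\lambda_j/\gamma\}$ if the receiver pays this channel a long visit. A success opens a session. The transmitter then runs the ordinary tracker at level $\zeta_j$, using the session's ending tosses.

The computation of $\tau$ and $\xi_j$ continues during sessions. The new job ends once slot $\tau$ has passed and no session is open. In both cases the attempt probability is at most $\psi_j/2$.

*Length.* Each slot $j\le\tau$ opens a session with probability at most $\gamma/2$, and a session has mean length $m$. Hence $L'\le L(1+\gamma m/2)\le3L/2$.

*Collisions.* By Lemma 2(b), the inequality $\lambda_j\zeta_j\le\xi_j$, and (1),

$$C'\le E\sum_{j\le\tau}\Big[\mathbf 1\{X_j=1\}\frac{\psi_j\zeta_j}2+\frac{\gamma\lambda_j}2\cdot\frac{\beta m\zeta_j}d\Big]\le\frac C2+\frac C{2d}\le\frac Cd .$$

*Successes.* Condition on all states and readings and on the coins of the feedback-free job. Let $\sigma_j$ be the conditional probability that slot $j$ lies in a session. Then $\sigma_1=0$ and

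$$\sigma_{j+1}\le(1-\gamma)\big(\sigma_j+(1-\sigma_j)\gamma/2\big).$$

By induction, $\sigma_j\le1/3$ for all $j$.

Now consider an idle slot $j\le\tau$ outside a session. Credit it with its own success and those of any session it opens. In Case 1, and in Case 2 with $\lambda_j\le\gamma$, its expected credit is at least $\lambda_j\psi_j/2$. In Case 2 with $\lambda_j>\gamma$, Lemma 2(a) and (7) give at least

$$\frac{\gamma\lambda_j}2(1+dm'\lambda_j)\ge\frac{\gamma d\lambda_j^2}2(1+m')\ge\frac d4\lambda_j\psi_j .$$

Combining these bounds with (8) yields $R'\ge\frac23\cdot\frac d4\cdot R/\Gamma_n$. □

### E. Proof of the Upper Bound in Theorem 1

Take a feasible controlled policy. Let $T$ be so large that $T\ge2/\gamma_i$ and $c_i\le2\kappa_i$ for all $i$, where $(\rho_i,r_i,c_i)$ are as in Lemma 3. Discard channels with $\rho_i=0$. Lemmas 3 and 4 give each remaining channel a job and a number $\nu_i$ with

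$$\nu_iL_i\le\frac{9\rho_i}{2d},\qquad \nu_iR_i\ge\frac{d^3r_i}{12\Gamma_n},\qquad \nu_iC_i\le\frac{4c_i}{d^2}.\tag{9}$$

Put $z_i=\max\{\rho_i,\gamma_i\}$ for a positive channel and $z_i=1$ for a negative one, and let $x_i=\rho_i/z_i$. Since $\sum_i\rho_i\le1$, the vector $x$ lies in the polytope

$$\Big\{y:\ 0\le y_i\le1,\ \sum_iz_iy_i\le1\Big\}.$$

Every vertex of this polytope has at most one fractional coordinate. Draw a random vertex $y$ with mean $x$ and toss a fair coin. On heads, let $\mathcal G=\{i:y_i=1\}$. On tails, let $\mathcal G=\{i\}$ with probability $y_i$ if $y_i$ is fractional, and let $\mathcal G$ be empty otherwise. Then

$$P(i\in\mathcal G)=x_i/2,\qquad \sum_{i\in\mathcal G}z_i\le1 .$$

Both radios draw $\mathcal G$ from the seed. If it contains a negative channel, that is its only element, and the receiver stays there. Otherwise the receiver follows the rule of Section IV-D. The transmitter schedules jobs as in Lemma 1, with

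$$u_i=\theta\nu_i/x_i,\qquad \theta=d^2/12 .$$

Sessions are parts of jobs, so none is open when a job starts.

For a positive channel, $\nu_i/x_i=\max\{\nu_i,\nu_i\gamma_i/\rho_i\}\le3\gamma_i/2$. By (9),

$$B_i\le\frac{3\theta}2+\frac{9\theta}{2d}\sum_{j\in\mathcal G}z_j\le\frac12 .$$

For a negative channel, Lemma 3(b) gives $B_i\le4\theta\le1/2$. These bounds also show that $\sum_iu_i\le1$.

Averaging Lemma 1 over $\mathcal G$, channel $i$ has long-run success frequency at least

$$\frac{x_i}2\cdot\frac12\cdot u_iR_i\ge\frac{d^5r_i}{576\,\Gamma_n}.$$

Its collision frequency is at most $(x_i/2)u_iC_i\le c_i/6\le\kappa_i$. All tests obey the cap, and no packet contents are used. Multiplying by $w_i$, summing, and letting $T\to\infty$ proves the upper bound. □

## V. A MATCHING LOWER BOUND

We first bound what a controlled pair can do on the family $\mathcal I$.

**Lemma 5:** If $8\ln(1/\pi)\le d^2k$, then $\mathcal I(k,\pi,\xi)$ has $V_{\rm ctrl}\ge d^4k\pi\Lambda(\xi)/160$.

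*Proof:* Let $J=\lceil2d^{-2}\ln(1/\pi)\rceil$, so that $2J+2\le k$. The job spends one silent slot on a channel. It then runs the cautious tracker at level $\xi$, but remains silent in the tracker's first $J$ slots. The receiver follows the transmitter.

By Lemma 2, $L\le1+\pi m+2/d\le4/d$. Using also (7) and $(1-1/k)^k\ge1/4$,

$$R\ge\pi d^2\Lambda(\xi)\sum_{j>J}(1-\gamma)^{2j}\ge d^2k\pi\Lambda(\xi)/8 .$$

Armed busy slots after slot $J$ arise in three ways.

- The job starts on an idle channel. This has probability $\pi$.
- It starts on a busy channel and later reaches an idle slot. This has probability at most $\alpha/d\le\pi/d$.
- It survives $J$ slots of the initial busy run. This requires $W_J\ge0$, which has probability at most $e^{-d^2J/2}\le\pi$ by Hoeffding's inequality.

By Lemma 2(b), each way contributes on average at most $1/d$ such slots when it occurs. Hence $C\le3\pi\xi/d^2$.

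Apply Lemma 1 with $u_i=d^2/(10k)$. Then $u_iC\le\kappa_i$ and $B_i\le ku_i(1+4/d)\le1/2$. The throughput is at least $ku_iR/2$, which gives the claim. □

Next we limit the receiver. Let $\mathcal F_t$ be generated by the seed and by all states, refreshes and readings through slot $t$. For a control-free policy and $t>v\ge0$, let $b^v_t$ be the channel that the receiver would select at $t$ if no success occurred strictly between $v$ and $t$. This *plan* is $\mathcal F_v$-measurable, whatever the packets carry.

**Lemma 6:** Consider any control-free policy on identical positive channels, over any finite horizon. Let $r$ be its total success frequency, and let $h$ be the frequency of slots in which the receiver is on an idle channel. Then $h\le\pi+mr$.

*Proof:* Suppose that the receiver is on an idle channel at $t$, and that the current epoch of that channel began at $t_0$.

If no success occurred in $[t_0,t)$, that channel is $b^{t_0-1}_t$. The probability that channel $b^{t_0-1}_t$ is refreshed to idle at $t_0$, and not refreshed again through $t$, is $\pi\gamma(1-\gamma)^{t-t_0}$. For $t_0=1$ the factor $\gamma$ is omitted. These probabilities sum over $t_0\le t$ to $\pi$.

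Otherwise, let $v\in[t_0,t)$ be the time of the last success. The channel is then $b^v_t$, and it has no refresh in $(v,t]$. Given $\mathcal F_v$, this has probability $(1-\gamma)^{t-v}$. Each success therefore accounts for at most $m$ such slots on average. □

*Proof of the lower bound in Theorem 1:* Fix $\zeta>0$ and put

$$\lambda=\Lambda(\zeta),\qquad \psi=\psi(\zeta),\qquad \xi=\zeta\psi,\qquad k=\lfloor1/(2\psi)\rfloor\le n/2 .$$

We show that $G_n\ge d^4\Lambda(\xi)/(2240\lambda\psi)$. If $k<64/d^4$, then $\Lambda(\xi)/(\lambda\psi)\le1/\psi<130/d^4$, and $G_n\ge1$ suffices.

Otherwise, let $\pi=1/(2k)$. Then $8\ln(2k)\le8\sqrt k\le d^2k$. Extend $\mathcal I(k,\pi,\xi)$ by $n-k$ channels with the same statistics and bandwidth, whose budgets sum to $\pi\xi$. Lemma 5 gives $V_{\rm ctrl}\ge d^4\Lambda(\xi)/320$.

Take a feasible control-free policy, and let $\xi_t=F_1(A_t)$. Over $T$ slots its total collision frequency is $c\le\xi/k+o(1)$. Concavity gives $\Lambda(\xi_t)\le\lambda(1+\xi_t/\zeta)$. A success requires the receiver to be on an idle channel, so (1) and Lemma 6 yield

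$$r\le\lambda h+\frac\lambda\zeta\cdot\frac1TE\sum_{t\le T}\xi_t\le\lambda\pi+\lambda mr+\frac{\lambda c}{\zeta\beta}.$$

Here $\lambda m\le\psi k\le1/2$, $\beta\ge3/(4k)$ and $1/k\le4\psi$. Consequently,

$$V_{\rm free}\le\frac\lambda k+\frac83\lambda\psi\le7\lambda\psi .$$

Dividing the two bounds and taking the supremum over $\zeta$ completes the proof. □

## VI. THE COST OF LOCKSTEP HOPPING

In this section we prove Theorem 2. A transmitter on its own rejects a busy channel after $O(1)$ readings on average, and spends about $\ln(1/\pi)$ readings only on promising channels. A lockstep pair must fix its dwell time without seeing those readings, and so pays the longer time on busy channels too.

*Proof of Theorem 2:* For the first claim, park both radios on a uniformly chosen channel. The transmitter runs a given controlled policy and simulates the other channels internally. This lockstep policy has $1/n$ times the original success and collision frequencies.

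The bound on $V_{\rm free}$ in (6) follows from Lemma 5, Theorem 1 and part 3 of Corollary 1. For the other two bounds, fix a feasible policy and a large horizon $T$. Its total collision frequency is $c\le\pi+o(1)$.

*ACK-based policies.* Fix an epoch of a channel. Condition on everything except its state and its readings. If it is busy, it produces no ACK, and the pair applies a determined sequence of tests to it. If it is idle, the pair applies the same sequence until the first success.

Since $F_0\le KF_1$, the probability of a success in the idle case is at most $K$ times the expected number of collisions in the busy case. The prior odds of the idle case are at most $2\pi$. So epochs containing a success have frequency at most $2\pi Kc$. Each yields on average at most $1+m=n$ successes. Hence $V_{\rm ack}\le2Kn\pi^2$.

*Lockstep policies.* Let $M_t$ be the number of idle channels. A *cluster* is a maximal run of slots with $M_t\ge1$. Let $D_t=\min\{v\ge0:M_{t+v}=0\}$. When $M_t\ge1$, its drift is $\gamma(n\pi-M_t)\le-1/(2n)$. Optional stopping gives

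$$E[D_t\mid\mathcal F_t]\le2nM_t.\tag{10}$$

A cluster whose first success is at $t$ contains at most $D_t$ successes. Let this first success be on channel $i$, in an epoch that began at $t_0$. The interval $[t_0,t]$ lies in the cluster, so $[t_0,t)$ contains no success. Since $a_v=b_v$ for all $v$, this has two consequences:

- The pair followed the plan $b^{t_0-1}$ throughout $[t_0,t]$.
- The transmission at $t$ was the first one on channel $i$ in this epoch.

Put $j=\lfloor\frac12\log_K(1/\pi)\rfloor$, which is positive for large $n$. Call the first transmission in an epoch *early* if at most $j$ readings of that epoch have been taken, including the current one. Call it *late* otherwise.

*Case 1: early transmissions.* Condition again on everything except the state and readings of one epoch. The event of an early transmission at a given time is determined by the first $j$ readings taken in that epoch. It is therefore at most $K^j$ times as likely in the idle case as in the busy case, where it is a collision. Thus, for large $T$, early successes have frequency at most

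$$2\pi K^jc\le4\pi^{3/2}.$$

Let $H=2\log_2(1/\pi)$. Since $M_t$ is binomial with mean at most $1/2$,

$$E[M_t\mathbf 1\{M_t>H\}]\le2^{-H}E[4^{M_t}]\le5\pi^2 .$$

By (10), clusters whose first success is early contribute a throughput of at most $2n(4H\pi^{3/2}+5\pi^2)$.

*Case 2: late transmissions.* The case $t_0=1$ concerns only one cluster and is negligible as $T\to\infty$. Fix $t_0\ge2$. Let $t_i$ be the time of the $j$th visit to channel $i$ in the plan $b^{t_0-1}$, ignoring channels with fewer visits. It is $\mathcal F_{t_0-1}$-measurable.

Let $E_i$ be the event that channel $i$ is refreshed to idle at $t_0$ and not refreshed again through $t_i$. If the first success of a cluster is late and belongs to this epoch, then $E_i$ occurs and $D_t\le D_{t_i}$.

Each slot of the plan belongs to only one channel, so

$$j\sum_i(1-\gamma)^{t_i-t_0}\le\sum_{v\ge t_0}(1-\gamma)^{v-t_0}=\frac1\gamma .$$

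It follows that $\sum_iP(E_i\mid\mathcal F_{t_0-1})\le\pi/j$. Independence of the channels also gives

$$E[M_{t_i}\mid\mathcal F_{t_0-1},E_i]\le1+n\pi+M_{t_0-1}.$$

By (10), the expected contribution of each $t_0$ is at most

$$\frac\pi j\cdot2n\cdot(1+2n\pi)\le\frac{4n\pi}j .$$

Adding the two cases,

$$V_{\rm lock}\le n\pi\Big(\frac4j+8H\sqrt\pi+10\pi\Big)=O\Big(\frac{n\pi}{\ln(1/\pi)}\Big).$$

This proves (6). Taking $\pi=e^{-d^2n/8}$ gives $V_{\rm free}/V_{\rm lock}=\Omega(n)$, which matches the first claim. □

## VII. CONCLUSIONS AND FUTURE WORK

We have determined the worst-case value of a control channel for one secondary pair, with transmitter-side sensing, on independent two-state Markov channels. Up to factors depending only on the sensor's accuracy, it equals the quantity $\Gamma_n$ read from the operating characteristic. For a fixed informative sensor with bounded likelihood ratio and a fixed cap, a control channel is worth only a constant factor. Insisting on synchronization, in contrast, can cost a factor of order $n$ under long-run interference budgets.

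The constants in (5) are large and have not been optimized, so the results describe scaling rather than performance at small $n$. The construction converts a given controlled policy and does not compute an optimal one. Sharp constants remain open, as do the extensions to a receiver that also senses, to unknown channel statistics, and to several competing pairs.

## APPENDICES

### A. Proof of Corollary 1

1) By concavity, $\Lambda(\zeta\psi)/\psi$ is nonincreasing in $\psi$. Hence $\Gamma_n$ increases to the stated supremum as $n\to\infty$, and Theorem 1 applies.

2) On $(0,\min(\delta,\xi_0)]$ we have $\Lambda(\xi)=(1-\epsilon)\xi/\delta$, so the ratio in (4) equals $1$ there. For larger $\zeta$ it is at most $1/\psi(\zeta)$. If $\delta\le\xi_0$, this is at most $1/(1-\epsilon)$. If $\delta>\xi_0$, it equals $\min\{n,1/\Lambda(\xi_0)\}$, and the ratio attains this value for large $\zeta$.

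3) For $\zeta\le\xi_0$ the ratio is at most $K\zeta/\Lambda(\zeta)\le K$. For $\zeta>\xi_0$ it is at most $1/\Lambda(\xi_0)\le1/\xi_0$. For the energy detector, the ratio of a centered Gaussian density to one with larger covariance is bounded.

4) Values $\zeta>\xi_0$ contribute at most $1/\xi_0$. For $\xi\le\xi_0$ we have $\Lambda(\xi)=\Phi(\Phi^{-1}(\xi)+\Delta)$, where $\Phi$ is the standard normal distribution function. The estimate $\ln\Phi(-z)=-z^2/2-\ln z+O(1)$ as $z\to\infty$ gives, uniformly on $(0,\xi_0]$,

$$\ln(\Lambda(\xi)/\xi)=\Delta\sqrt{2\ln(1/\xi)}+O(1).$$

With $x=\ln(1/\zeta)$ and $y=\ln(1/\psi(\zeta))$, the logarithm of the ratio in (4) is therefore

$$\sqrt2\,\Delta\big(\sqrt{x+y}-\sqrt x\big)+O(1).$$

Since $y\le\min\{x,\ln n\}$, this is at most $(2-\sqrt2)\Delta\sqrt{\ln n}+O(1)$. At $\zeta=1/n$ we have $x=\ln n$ and $y=\ln n-O(\sqrt{\ln n})$, so the bound is attained up to $O(1)$. Theorem 1 completes the proof. □

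### B. Proof of Lemma 3

**Part (a).** All refreshes and transmissions below refer to the given channel.

*Step 1: searches.* Call a slot in which the channel is sensed a *follow-up slot* if a transmission occurred earlier in the same epoch. Call it a *search slot* otherwise. A refresh at $t$ is *hidden* if $t-1$ was a search slot without a transmission, and *exposed* otherwise.

The exposed refreshes cut the search slots into groups, which we call *searches*. They have three properties.

- The first refresh after a transmission is exposed. So a search contains at most one transmission, in its last slot.
- The state in the first slot of a search was drawn at the preceding exposed refresh and has not been observed before.
- Between consecutive slots $t'<t$ of one search, a refresh can occur only at $t'+1$. So the state advances by exactly one step of the chain.

The run can therefore be generated, with its correct law, from independent ingredients. These are the seed, the other channels with their readings, the coins for exposed refreshes, the noise in follow-up readings, and stationary copies $(X^k_j,Y^k_j)_{j\ge1}$, $k\ge1$, of the channel and its readings. The $j$th slot of the $k$th search receives $(X^k_j,Y^k_j)$. A follow-up slot inherits the last state of the preceding search.

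Let $Z_k$ consist of all ingredients except copy $k$. It is independent of that copy and determines whether the $k$th search begins by time $T$. Given $Z_k$, the readings $Y^k_1,\dots,Y^k_{j-1}$ determine whether this search has a $j$th slot by time $T$, and which test is used there. Indeed, no transmission has yet occurred in the search, so no ACK has revealed its states.

Let $\nu T$ be the expected number of searches. Each needs its own sensing slot and its own refresh, so $0<\nu\le\min\{\rho,\gamma+1/T\}$.

Define a job as follows. Draw $k$ with probability proportional to the probability that the $k$th search occurs. Draw $Z_k$ conditioned on that event. Then run this search in consecutive slots on the real readings, and let $\xi_j$ be the $F_1$-probability of its $j$th test. The job is feedback-free. For any count made within searches, its frequency in the original run is $\nu$ times its expectation in the job.

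Say that the job is *flagged* if its last reading falls in its last test. Let $e_0$ and $e_1$ be $\nu$ times the probabilities of being flagged in the idle and the busy state, respectively. So far the job has $\nu R\ge e_0$ and $\nu C=e_1\le\min\{c,\rho\}$. Moreover, $\nu L$ is the frequency $\rho_s$ of search slots.

*Step 2: follow-up slots.* Let $\rho_f$ be the frequency of idle follow-up slots. Let $\bar\xi\le1$ be the mean of $F_1(A_t)$ over them, with $\bar\xi=0$ if $\rho_f=0$. We have $\rho_s+\rho_f\le\rho$, and

$$\rho_f\le e_0m,\qquad r\le e_0+\rho_f\Lambda(\bar\xi),\qquad \beta\rho_f\bar\xi\le c.\tag{11}$$

The first inequality holds because every idle follow-up slot comes after a successful search slot in the same epoch. The second is Jensen's inequality. The third is (1), applied to $F_1(A_t)$ in all slots in which the channel is sensed.

*Step 3: replacing the ACK.* Put $q=\rho_f/(e_0m)\le1$, with $q=0$ if $\rho_f=0$. After a flag, extend the job with probability $q$ by the cautious tracker at level $\bar\xi$. The job remains feedback-free. By Lemma 2, (7) and (11), its parameters satisfy

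$$\nu L\le\rho_s+e_0qm+\frac{2e_1}d\le\frac{3\rho}d,$$

$$\nu C\le e_1+\frac{e_0q\,\beta m\,\bar\xi}d+\frac{2e_1}d\le\frac{4c}d,$$

$$\nu R\ge e_0+e_0q\,d^2\,\frac{m-1}2\,\Lambda(\bar\xi)\ge\frac{e_0}2+\frac{d^2\rho_f\Lambda(\bar\xi)}2\ge\frac{d^2r}2 .$$

**Part (b).** Let $P$ be the transition matrix, let $\Pi$ be the matrix whose rows are the stationary law, and let $\mu=1-\gamma$. Then $P^g=\mu^gI+(1-\mu^g)\Pi$. Suppose that the policy senses the channel $g$ slots after it last did so. Let $g'\in\{1,2\}$ have the parity of $g$. Then

$$P^g=\mu^{g-g'}P^{g'}+(1-\mu^{g-g'})\Pi,\qquad 0\le\mu^{g-g'}\le1.$$

The sensed states can thus be generated from independent stationary copies of the chain. With probability $\mu^{g-g'}$, advance the current copy by $g'$ steps. Otherwise, begin a new copy.

Let $\nu T$ be the expected number of copies used. As in Step 1, draw a copy at random together with all other ingredients, and replace that copy by the real channel. The job waits one silent slot whenever $g'=2$. The receiver stays on the channel, so the job can use the original tests and obtains the original ACKs. It spends at most two slots per original sensing slot and reproduces the successes and collisions. Hence $\nu L\le2\rho$, $\nu R=r$ and $\nu C=c$. □

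## REFERENCES

[1] J. Ai and A. A. Abouzeid, "Opportunistic spectrum access based on a constrained multi-armed bandit formulation," *J. Commun. Netw.*, vol. 11, no. 2, 2009.

[2] Q. Zhao, L. Tong, A. Swami, and Y. Chen, "Decentralized cognitive MAC for opportunistic spectrum access in ad hoc networks: A POMDP framework," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 3, 2007.

[3] Y. Chen, Q. Zhao, and A. Swami, "Joint design and separation principle for opportunistic spectrum access in the presence of sensing errors," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[4] J. Unnikrishnan and V. V. Veeravalli, "Algorithms for dynamic spectrum access with learning for cognitive radio," *IEEE Trans. Signal Process.*, vol. 58, no. 2, 2010.

[5] K. Liu, Q. Zhao, and B. Krishnamachari, "Dynamic multichannel access with imperfect channel state detection," *IEEE Trans. Signal Process.*, vol. 58, no. 5, 2010.

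[6] K. Liu, R. Weber, and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812.

[7] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

[8] X. Li, Q. Zhao, X. Guan, and L. Tong, "Optimal cognitive access of Markovian channels under tight collision constraints," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 4, 2011.

[9] S. Chen, A. Russell, A. Samanta, and R. Sundaram, "Deterministic blind rendezvous in cognitive radio networks," arXiv:1401.7313.

[10] H.-S. W. So, J. Walrand, and J. Mo, "McMAC: A parallel rendezvous multi-channel MAC protocol," in *Proc. IEEE WCNC*, 2007.

[11] Y. Song and J. Xie, "On the spectrum handoff for cognitive radio ad hoc networks without common control channel," arXiv:1105.0032.

[12] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Prob.*, vol. 25A, 1988.

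[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[14] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
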